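\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A Dimension Threshold for Long-Lead Informative Forecasting of Deterministic Mixing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the long-lead limit of the mutual information between measurements and future verification variables for deterministic chaotic dynamics, without linearization. The system is a Lipschitz flow on a compact set with a weakly mixing invariant measure of Hausdorff dimension $D>0$. The prior has a density with respect to that measure, the measurement carries finite information, and the verification entity consists of $m$ exact scalar values, taken at one time or over a window. If $m<D$, then for almost every choice of verification variables the information tends to zero along a set of leads of density one. The threshold is sharp, since nothing is lost when $m>D$. For generic nonlinear verification variables, one formula gives the limit for every $m$, including $m=D$. Under exponential mixing and a moment version of the dimension condition, the loss is exponentially fast for the stationary prior. This also proves exponential conditional mixing for almost every level set of almost every observation. Two examples illustrate (a) the threshold on a fractal attractor and (b) partial survival of information at the threshold.
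\end{abstract}

\section{Introduction}

Informative forecasting chooses measurements so as to maximize their mutual information with a verification entity that lies well beyond the sensing horizon. In the pointwise problem of Choi and How \cite{ChoiHow}, this entity is a vector of variables at one future time. Choi \cite{Choi} introduced the windowed problem, in which it is the exact history of such variables over a future interval. Both works evaluate the objective for a linear Gaussian model, and in the weather application that model is a linearization of a chaotic system. This leaves a basic question open. How much of the information in a measurement reaches a distant verification time under the chaotic dynamics itself, and does it matter whether one verifies at a point or over a window?

Mixing alone does not answer this question. An invertible system never loses information about its full state, however fast its correlations decay. Lagged mutual information is a standard tool for chaotic signals \cite{FraserSwinney}, but its decay requires regularity beyond mixing, as Catt \cite{Catt} cautions. Naumer and Kamalabadi \cite{Naumer} design measurements for distant horizons using the Cram\'er--Rao bound, which is a local criterion.

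The closest earlier work is of two kinds. First, following Takens \cite{Takens} and conjectures of Schroer, Sauer, Ott and Yorke \cite{SSOY}, Bara\'nski, Gutman and \'Spiewak proved that $m$ generic delay coordinates determine the state almost surely when $m$ exceeds the dimension $D$ of the measure \cite{BGS1}. They also proved that exact prediction generically fails when $m<D$ \cite{BGS2}. Second, Wormell \cite{Wormell} asked whether an invariant measure, conditioned on an exact partial observation, relaxes back to equilibrium. She called this property \emph{conditional mixing}, proved it for a class of generalized baker's maps, and gave numerical evidence that it holds generically.

This paper treats all weakly mixing Lipschitz flows on compact sets with $D>0$, for priors that have a density with respect to the invariant measure. Theorem~\ref{thm:threshold} shows that, for generic verification variables with $m<D$, the loss is total: along a set of leads of density one, no measurement of finite information keeps any forecast value. Its complementary part for $m>D$ is essentially the theorem of \cite{BGS1}. Theorem~\ref{thm:list} identifies the limit for every $m$ for generic nonlinear variables. Theorem~\ref{thm:rate} gives exponential rates under stronger hypotheses and allows $k$ exact measurements as well, in which case the threshold applies to $k+m$. Under those hypotheses, Corollary~\ref{cor:cm} establishes Wormell's property for almost every observation and level set.

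The main step is to show that distinct states with the same verification values have statistically independent orbits. The tools are the slicing and Fourier methods of projection theory \cite{Mattila,PeresSchlag,HuntKaloshin}, combined with the ergodic theorem for products of the flow. The form of the limit is that of Kingman's paintbox \cite{Kingman}.

\section{Problem Description}

\subsection{Nonlinear System Model}

Let $\X\subset\R^n$ be compact. The state is $X_t=\varphi_t(X_0)$, where $(\varphi_t)_{t\in\R}$ is a continuous flow on $\X$ with
\begin{equation}
|\varphi_tx-\varphi_ty|\le Le^{L|t|}|x-y|. \label{eq:lip}
\end{equation}
This covers any smooth differential equation restricted to a compact invariant set. The three theorems and their proofs also apply to the iterates of a bi-Lipschitz map, with integer times.

\begin{assum}\label{as:main}
The flow preserves a weakly mixing probability measure $\mu$ of Hausdorff dimension $D>0$. The prior law of $X_0$ is $\rho\mu$ for some density $\rho$.
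\end{assum}

One may think of $\mu$ as the climate. Updating it with observations that have a likelihood function gives a prior of this form.

Two standard facts will be used. First, weak mixing implies that the product flow on $(\X^q,\mu^q)$ is ergodic for every $q$, and that $\varphi_t$ is ergodic for $t\ne0$. Second, the lower local dimension $\liminf_{r\to0}\log\mu(B(x,r))/\log r$ is invariant by \eqref{eq:lip}, so it equals $D$ almost everywhere. Hence \cite[Ch.~10]{Falconer} $\mu$ is carried by a set of Hausdorff dimension $D$, and
\begin{equation}
U_s(x)\triangleq\int|x-y|^{-s}\,\mu(dy)<\infty\quad\text{for $\mu$-a.e.\ $x$, if } 0<s<D. \label{eq:pot}
\end{equation}
In particular $\mu$ has no atoms, and $\mu\{x:\varphi_tx=x\}=0$ for each $t\ne0$.

The flow is \emph{exponentially mixing} if, for some $K,\kappa>0$,
\begin{equation}
\Big|\int a\,(b\circ\varphi_T)\,d\mu-\int a\,d\mu\int b\,d\mu\Big|\le Ke^{-\kappa T}\|a\|_\Lip\|b\|_\Lip,\qquad T\ge0. \label{eq:mix}
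\end{equation}
Here $\|\cdot\|_\Lip$ is the supremum norm plus the Lipschitz constant. Below, $K$ denotes constants that may change from line to line.

A \emph{measurement} is any random element $\Z$ generated from $X_0$ by a Markov kernel, with $\I(X_0;\Z)<\infty$. The main example is the history of
\begin{equation}
Z_t=C(t)X_t+N_t,\qquad t\in[0,\tau], \label{eq:obs}
\end{equation}
where $N_t$ is white Gaussian noise of intensity $\Sigma_N\succ0$ and the bounded function $C(\cdot)$ is the sensing plan.

\subsection{Informative Pointwise and Windowed Forecasting}

\begin{defn}
Given offsets $t_1,\dots,t_m$ and Lipschitz functions $h_j:\X\to\R$, the \emph{verification map} and the \emph{verification entity} at lead $T$ are
\[
H(x)=\big(h_j(\varphi_{t_j}x)\big)_{j=1}^m,\qquad \V_T=H(X_T).
\]
\end{defn}

The planning objective is $\I(\V_T;\Z)$. Equal offsets give the pointwise problem, and distinct offsets give a sampled window. Two classes of generic verification maps are considered. In both, the $h_j^0$ are arbitrary fixed Lipschitz functions.

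\begin{description}
\item[Class L.] $h_j(x)=h_j^0(x)+M_jx$, where $M_j$ is the $j$th row of $M_V\in\R^{m\times n}$, and the offsets are arbitrary. ``Almost every'' refers to Lebesgue measure on $M_V$. With $h_j^0=0$ these are samples of the time-varying linear verification variables of \cite{Choi}.
\item[Class N.] $h_j=h_j^0+\varepsilon g$, where $\varepsilon>0$ and the offsets are distinct. ``Almost every'' refers to the law of the smooth centered Gaussian field $g$ with covariance $e^{-|x-y|^2/2}$. With $h_j^0=h^0$, one fixed scalar variable is verified at $m$ times.
\end{description}

In the proofs, $M_V$ is given independent standard normal entries, which does not change its null sets. Expectation over $M_V$ or $g$ is written $\E$.

\begin{rem}
A linear Gaussian model without process noise predicts that information always survives. Suppose that the measurement reduces the initial covariance $P_0\succ0$ to at most $(1-\alpha)P_0$. Every nonzero verification variable is a linear functional of $X_0$, so $\I(\V_T;\Z)\ge-\frac12\log(1-\alpha)$ for all $T$ and $m$.
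\end{rem}

\section{Main Results}

\subsection{Mutual Information at Long Leads}

A set $\mathbb T\subset[0,\infty)$ has \emph{density one} if $|\mathbb T\cap[0,S]|/S\to1$ as $S\to\infty$.

\begin{thm}\label{thm:threshold}
Under Assumption~\ref{as:main}, almost every verification map of class L or N has the following properties, simultaneously for all priors and measurements.
\begin{enumerate}
\item[(a)] If $m<D$, then $\I(\V_T;\Z)\to0$ as $T\to\infty$ in a set of density one. The set does not depend on the prior or the measurement.
\item[(b)] If $m>D$, then $\I(\V_T;\Z)=\I(X_0;\Z)$ for every $T$.
\item[(c)] In class L, if $m<D$ and \eqref{eq:mix} holds, then $\I(\V_T;\Z)\to0$ as $T\to\infty$, with no exceptional leads.
\end{enumerate}
\end{thm}

By data processing, the identity in (b) also holds for any continuous window that contains $m>D$ such samples.

To describe the limit for all $m$, let $\lambda=H_*\mu$, and let $\mu_v$ be the conditional law of $\mu$ given $H=v$. Let $p_1(v)\ge p_2(v)\ge\cdots$ be the masses of the atoms of $\mu_v$, padded with zeros, and put $p_0=1-\sum_{i\ge1}p_i$.

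\begin{defn}
Independently of $X_0$, draw $v\sim\lambda$ and then an index $J\ge0$ with probabilities $p_j(v)$. If $J\ge1$, put $\xi_J=X_0$. Draw all other $\xi_i$, $i\ge1$, independently from $\mu$. The \emph{candidate list} is $\Lambda=(v,\xi_1,\xi_2,\dots)$. It is taken to be independent of $\Z$ given $X_0$.
\end{defn}

Thus the list hides the true initial state among unrelated states drawn from the climate, and it omits that state with probability $p_0$.

\begin{thm}\label{thm:list}
Under Assumption~\ref{as:main}, for every $m$ and almost every verification map of class N, there is a set of leads of density one along which
\[
\I(\V_T;\Z)\longrightarrow\I(\Lambda;\Z)
\]
for all priors and measurements.
\end{thm}

The proofs rest on two lemmas. Let
\[
\nu_N=\int\mu_v^{N}\,\lambda(dv)
\]
be the law of $N$ states drawn independently given a common value of $H$.

\begin{lem}\label{lem:fibre}
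Let $\nu=\nu_2$ in class L. In class N, let $\nu$ be any $\nu_N$ or $\nu_N\otimes\nu_{N'}$. Regard $\nu$ as a measure on $\X^q$.
\begin{enumerate}
\item[(i)] If $F\subset\X^q$ is a fixed $\mu^q$-null Borel set of tuples with distinct entries, then $\nu(F)=0$ almost surely.
\item[(ii)] If $m<D$, then almost surely $\mu_v$ has no atoms for $\lambda$-a.e.\ $v$.
\item[(iii)] If $m>D$, then almost surely $\mu_v$ is a point mass for $\lambda$-a.e.\ $v$.
\end{enumerate}
\end{lem}

Lemma~\ref{lem:fibre} is proved in Section~\ref{sec:fibre}. Parts (ii) and (iii) are versions of facts in \cite{BGS1,BGS2}. They are included because they follow from the same inequality as (i).

If $Y$ is generated from $X_0$ by a Markov kernel, its \emph{reference posterior} is the conditional law $\Pi$ of $X_0$ given $Y$ when $X_0\sim\mu$. It is a random element of the compact space of probability measures on $\X$. Write $\Pi\psi=\int\psi\,d\Pi$.

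\begin{lem}\label{lem:info}
Suppose that the reference posteriors $\Pi_T$ of $Y_T$ converge in law to that of $Y_\infty$. Then $\I(Y_T;\Z)\to\I(Y_\infty;\Z)$ for every prior $\rho\mu$ and every measurement $\Z$ that is independent of these variables given $X_0$.
\end{lem}

\begin{proof}
For $\psi\in L^1(\mu)$, the variables $\Pi_T\psi$ are conditional expectations of $\psi(X_0)$. They are therefore uniformly integrable, with $L^1$ norm at most $\|\psi\|_{L^1(\mu)}$. Hence joint convergence in law of finitely many of them extends from continuous to integrable functions.

First let $\Z$ take finitely many values, and put $\psi_z(x)=\rho(x)\Pr(\Z=z\mid X_0=x)$. The conditional entropy of $\Z$ given $Y_T$ is the mean of $\Psi((\Pi_T\psi_z)_z)$ under the reference law, where
\[
\Psi(a)=\sum_za_z\log\frac{\sum_{z'}a_{z'}}{a_z}.
\]
The function $\Psi$ is continuous on the nonnegative orthant and has linear growth. So these entropies converge, and the claim follows for such $\Z$.

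In general, let $\bar\Z$ be a finite quantization of $\Z$. The chain rule and data processing give, for every $T\le\infty$,
\[
0\le\I(Y_T;\Z)-\I(Y_T;\bar\Z)=\I(Y_T;\Z\mid\bar\Z)\le\I(X_0;\Z)-\I(X_0;\bar\Z).
\]
Mutual information is the supremum over finite quantizations \cite{Gray}, so the right side can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:threshold} and~\ref{thm:list}]
The reference posterior of $\V_T$ is $\Pi_T=(\varphi_{-T})_*\mu_v$, with $v\sim\lambda$. For continuous $\psi_1,\dots,\psi_N$, its mixed moment is
\begin{equation}
a(T)=\int\prod_{i=1}^N\Pi_T\psi_i\;d\lambda=\int\prod_{i=1}^N\psi_i(\varphi_{-T}x_i)\;\nu_N(dx). \label{eq:moment}
\end{equation}
Call a $q$-tuple \emph{typical} if its backward orbit under the product flow is equidistributed with respect to $\mu^q$. By weak mixing and Birkhoff's theorem, the atypical tuples form a fixed $\mu^q$-null set. Lemma~\ref{lem:fibre}(i) therefore shows that, almost surely,
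\begin{equation}
\text{$\nu$-almost every tuple with distinct entries is typical.} \label{eq:typical}
\end{equation}
We also use the Koopman--von Neumann lemma: countably many bounded nonnegative functions with time average zero tend to zero along a common set of density one.

\emph{Theorem~\ref{thm:threshold}(a).} Take $N=2$ and $\psi_1=\psi_2=\psi$ with $\int\psi\,d\mu=0$, so that $a(T)\ge0$. By Lemma~\ref{lem:fibre}(ii), $\nu_2$ gives no mass to the diagonal. By \eqref{eq:typical} and dominated convergence, the time average of $a$ is $(\int\psi\,d\mu)^2=0$. Using a countable dense set of such $\psi$, we obtain $\Pi_T\to\mu$ in probability along a set of density one. Now apply Lemma~\ref{lem:info} with a constant $Y_\infty$.

\emph{Theorem~\ref{thm:threshold}(b).} The law of $X_T$ is absolutely continuous with respect to $\mu$. By Lemma~\ref{lem:fibre}(iii), $\V_T$ determines $X_T$ almost surely, and so it determines $X_0$.

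\emph{Theorem~\ref{thm:threshold}(c).} See Appendix~\ref{app}.

\emph{Theorem~\ref{thm:list}.} When $X_0\sim\mu$, the $\xi_i$ are independent with law $\mu$ and are independent of $(v,J)$. The reference posterior of $\Lambda$ is therefore
\[
\Pi_\infty=p_0(v)\,\mu+\sum_{i\ge1}p_i(v)\,\delta_{\xi_i}.
\]
A tuple in $\X^N$ defines a partition $\mathcal P$ of $\{1,\dots,N\}$ that records which entries coincide. Let $w(\mathcal P)$ be the $\nu_N$-probability of this partition. Any $q$ coordinates of $\nu_N$ have law $\nu_q$, so \eqref{eq:typical} applies to the tuple formed by one entry from each block. Hence the time average of \eqref{eq:moment} is
\[
a_\infty=\sum_{\mathcal P}w(\mathcal P)\prod_{B\in\mathcal P}\int\prod_{i\in B}\psi_i\,d\mu.
\]
This is the corresponding moment of $\Pi_\infty$. Indeed, $N$ draws from $\Pi_\infty$ have the same law of coincidences as $N$ draws from $\mu_v$, and their distinct values are independent with law $\mu$.

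Next, $a(T)^2$ is an integral against $\nu_N\otimes\nu_N$. Almost surely the two groups share no entry, because $\mu$ has no atoms. Applying \eqref{eq:typical} to two groups shows that the time average of $a^2$ is $a_\infty^2$. Thus $(a-a_\infty)^2$ has time average zero. Along one set of density one, all moments built from a countable dense family of functions therefore converge. By the Stone--Weierstrass theorem, $\Pi_T\to\Pi_\infty$ in law along that set. Lemma~\ref{lem:info} completes the proof.
\end{proof}

\begin{rem}
Weak mixing cannot be dropped from Theorem~\ref{thm:threshold}(a). An ergodic flow that is not weakly mixing has an eigenfunction $\psi$ with $|\psi|=1$ and mean zero. Let $X_0\sim\mu$, let $\Z$ be $\psi(X_0)$ plus independent noise uniform on the unit disc, and let $\V_T=M_VX_T$ be scalar. The covariance of $\Z$ and $e^{i\V_T}$ has modulus $|\int\psi(x)e^{-iM_Vx}\mu(dx)|$ for all $T$. This Fourier transform is analytic and not identically zero, so it is nonzero for almost every $M_V$. Pinsker's inequality then bounds $\I(\V_T;\Z)$ away from zero.
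\end{rem}

\subsection{States with the Same Verification Values}\label{sec:fibre}

\begin{proof}[Proof of Lemma~\ref{lem:fibre}]
\emph{Step 1: a slicing inequality.} We use the differentiation theorem for Radon measures \cite[Thm.~2.12, Cor.~2.14]{Mattila}. For $\lambda$-a.e.\ $v$, the measures $\mu(\,\cdot\mid|H-v|\le r)$ converge weakly to $\mu_v$ as $r\to0$, and
\[
\theta(v)=\lim_{r\to0}r^{-m}\lambda(B(v,r))
\]
exists in $(0,\infty]$. If $\lambda$ is singular, then $\theta=\infty$ almost everywhere with respect to $\lambda$. Taking these limits along $r=1,\frac12,\frac13,\dots$ makes them jointly measurable in $v$ and in the random map $H$.

With the convention $\infty\cdot0=0$, the portmanteau theorem gives, for $\mu$-a.e.\ $x$ and every open $O\subset\X^{N-1}$,
\begin{equation}
\theta(H(x))^{N-1}\mu_{H(x)}^{N-1}(O)\le\liminf_{r\to0}\frac{\mu^{N-1}\{y\in O:\ |H(y_i)-H(x)|\le r\text{ for all }i\}}{r^{m(N-1)}}. \label{eq:slice}
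\end{equation}
Products of weakly convergent probability measures converge weakly. So the same inequality holds for two groups with base points $x,x'$ and an open set in $\X^{N-1}\times\X^{N'-1}$.

\emph{Step 2: nondegenerate tuples.} In class L, let $\mathcal R=\{x_1\ne x_2\}$. The components of $H(x)-H(y)$ are independent Gaussians with standard deviations $\sigma_j=|\varphi_{t_j}x-\varphi_{t_j}y|$. By \eqref{eq:lip}, their joint density is at most $K|x-y|^{-m}$.

In class N, let $\mathcal R$ be the open set of $q$-tuples for which all $qm$ points $\varphi_{t_j}x_i$ are distinct. The spectral density of $g$ is positive, so its values and gradients at distinct points form a nondegenerate Gaussian vector.

In both classes, consider the differences between $H$ at the first entry of a group and $H$ at the other entries of that group. Their joint density is bounded uniformly on compact subsets of $\mathcal R$.

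Note that $\nu_N=\int\delta_x\otimes\mu_{H(x)}^{N-1}\,\mu(dx)$. Let $\Theta$ be the product of the factors $\theta(H(x))^{N-1}$ over the one or two groups. Integrate \eqref{eq:slice} over the base points, take expectations, and apply Fatou's lemma. This gives
\begin{equation}
\E\int_O\Theta\,d\nu\le K\mu^q(O) \label{eq:ac}
\end{equation}
for all open $O$ inside a given compact subset of $\mathcal R$, with $K$ depending on that subset. Since $\Theta>0$ almost everywhere, outer regularity of $\mu^q$ and a countable exhaustion of $\mathcal R$ give $\nu(F\cap\mathcal R)=0$ almost surely.

\emph{Step 3: the remaining tuples.} In class N, a tuple outside $\mathcal R$ with distinct entries satisfies $x_i=\varphi_tx_l$ for some $i,l$ and some nonzero difference $t$ of offsets. There are three cases.
\begin{itemize}
\item If $i=l$, then $x_l$ is fixed by $\varphi_t$. This is a $\nu$-null event because $x_l$ has law $\mu$.
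\item If $i$ and $l$ lie in different groups, then $(x_i,x_l)$ has law $\mu^2$, and the event is again null.
\item If $i\ne l$ lie in the same group, then $H(\varphi_tx_l)=H(x_l)$. For each fixed $x$ with $\varphi_tx\ne x$, the equation $H(\varphi_tx)=H(x)$ has probability zero, as its first component shows. By Fubini's theorem its solutions almost surely form a $\mu$-null set.
\end{itemize}
Thus the tuples outside $\mathcal R$ with distinct entries almost surely form a $\nu$-null set. This proves (i).

\emph{Step 4: the case $m<D$.} For $\mu$-a.e.\ $x$, the density of $H(y)-H(x)$ is at most $K(x)|x-y|^{-m}$ for $y\ne x$ near $x$. In class L this was shown in Step 2. In class N, the points $\varphi_{t_j}x$ are distinct for $\mu$-a.e.\ $x$. As $y\to x$, the quotients $(g(\varphi_{t_j}y)-g(\varphi_{t_j}x))/\sigma_j$ differ by $o(1)$ in $L^2$ from derivatives of $g$ at these points in unit directions. The covariance of those derivatives is bounded below uniformly in the directions, which gives the bound.

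Apply \eqref{eq:slice} with $N=2$ and $O=\{y:|y-x|<\delta\}$. For $\mu$-a.e.\ $x$ and small $\delta$,
\[
\E\big[\theta(H(x))\,\mu_{H(x)}(\{x\})\big]\le K(x)\int_{|y-x|<\delta}|x-y|^{-m}\,\mu(dy).
\]
By \eqref{eq:pot}, the right side tends to zero with $\delta$. Hence, almost surely,
\[
\int\sum_{i\ge1}p_i^2\,d\lambda=\int\mu_{H(x)}(\{x\})\,\mu(dx)=0,
\]
which proves (ii).

\emph{Step 5: the case $m>D$.} Since $H$ is Lipschitz, $\lambda$ is carried by a set of dimension at most $D<m$. So $\theta=\infty$ almost everywhere, and \eqref{eq:ac} forces $\nu_2(\mathcal R)=0$ almost surely. By Step 3, $\nu_2$ is then carried by the diagonal. This proves (iii).
\end{proof}

\subsection{Rate of Information Loss and Exact Measurements}

Now suppose that $k\ge0$ exact scalar measurements $G(X_0)$ are available, where $G$ is a map of class L with matrix $M_Z\in\R^{k\times n}$. In this section $H$ is also of class L, and $m=0$ is allowed. Let $W,W'\in\R^n$ be independent noises whose coordinates are independent with a fixed smooth density $\phi$ supported in $[-1,1]$.

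\begin{thm}\label{thm:rate}
Let Assumption~\ref{as:main} hold with $X_0\sim\mu$, and let $k+m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:mix} holds and that
\begin{equation}
\int U_s^\eta\,d\mu<\infty\quad\text{for some $s>k+m$ and some $\eta>0$.} \label{eq:mom}
\end{equation}
Then there are $c_1,c_2>0$ such that, for almost every $(M_Z,M_V)$ and some $K$ depending on it,
\[
\I\Big(\big(\V_T,\ X_T+e^{-c_1T}W'\big);\ \big(G(X_0),\ X_0+e^{-c_1T}W\big)\Big)\le Ke^{-c_2T},\qquad T=1,2,\dots
\]
In particular, $\I(\V_T;G(X_0))\le Ke^{-c_2T}$ for these $T$.
\item[(b)] If $k,m\ge1$ and $k+m>D$, then for almost every $(M_Z,M_V)$ we have $\I(\V_T;G(X_0))=\infty$ for every $T$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Condition \eqref{eq:mom} strengthens $k+m<D$. With $\eta=1$, it says that the correlation dimension of $\mu$ exceeds $k+m$.

\begin{cor}\label{cor:plan}
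Consider all plans in \eqref{eq:obs} with $\sup_t\|C(t)\|\le c_0$. In Theorem~\ref{thm:threshold}(a) and (c), the optimal value $\sup_C\I(\V_T;\Z)$ tends to zero along the same leads. Under the hypotheses of Theorem~\ref{thm:rate}(a) with $k=0$, it decays exponentially along integer leads for almost every $M_V$.
\end{cor}

\begin{proof}
Let $S$ be side information, independent of the sensor noise, from which a point $\hat x\in\X$ with $|\hat x-X_0|\le\delta$ can be computed. The relative entropy between the laws of $\Z$ for initial states $X_0$ and $\hat x$ is
\[
\frac12\int_0^\tau\big|\Sigma_N^{-1/2}C(t)(\varphi_tX_0-\varphi_t\hat x)\big|^2dt\le K\delta^2,
\]
and its mean bounds $\I(X_0;\Z\mid S)$. Hence, uniformly over plans,
\[
\I(\V_T;\Z)\le\I(\V_T;S)+\I(X_0;\Z\mid S)\le\I(\V_T;S)+K\delta^2.
\]
For the first claim, take $S$ to be a finite quantization of $X_0$, and let $T\to\infty$ and then $\delta\to0$. For the second, take $S=X_0+e^{-c_1T}W$.
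\end{proof}

\begin{cor}[Conditional mixing]\label{cor:cm}
Let the hypotheses of Theorem~\ref{thm:rate}(a) hold with $m=0$, and let $\mu_z$ be the conditional law of $\mu$ given $G=z$. There is $c>0$ such that, for almost every $M_Z$ and $G_*\mu$-almost every $z$,
\[
\Big|\int a\,(b\circ\varphi_T)\,d\mu_z-\int a\,d\mu_z\int b\,d\mu\Big|\le K(M_Z,z)\,e^{-cT}\|a\|_\Lip\|b\|_\Lip
\]
for all Lipschitz $a,b$ and all $T\ge0$.
\end{cor}

\begin{proof}
Put $S=X_0+e^{-c_1T}W$ and $S'=X_T+e^{-c_1T}W'$. Let $\epsilon_T(z)$ be the total variation distance between $\mathrm{Law}(S,S'\mid G=z)$ and $\mathrm{Law}(S\mid G=z)\otimes\mathrm{Law}(S')$. By Theorem~\ref{thm:rate}(a) and Pinsker's inequality, its mean over $z$ is at most $Ke^{-c_2T/2}$. So $\sum_{T\in\mathbb N}e^{c_2T/4}\epsilon_T(z)<\infty$ for almost every $z$.

Extend $a$ and $b$ to $\R^n$ with the same norms. Replacing $(S,S')$ by $(X_0,X_T)$ changes each term by at most $Ke^{-c_1T}\|a\|_\Lip\|b\|_\Lip$. This proves the claim for integer $T$. For other $T$, replace $b$ by $b\circ\varphi_t$ with $t\in[0,1]$.
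\end{proof}

For $k>D$, the measures $\mu_z$ are point masses by Lemma~\ref{lem:fibre}(iii), so conditional mixing fails.

\section{Examples}

\subsection{Forecasting on a Fractal Attractor}

Consider the solenoid map $(\vartheta,z)\mapsto(2\vartheta,\ z/8+e^{i\vartheta}/2)$ on a solid torus in $\R^3$. Its physical measure is uniform in $\vartheta$ and gives equal weight to the two inverse branches. A ball of radius $r$ centered on the attractor has mass comparable to $r^{4/3}$. Four uncoupled copies form a mixing hyperbolic attractor with $n=12$ and $D=16/3$. It satisfies \eqref{eq:mix} by \cite{Bowen}, and $U_s$ is bounded for every $s<D$.

All three theorems therefore apply with the same threshold. The information about five generic linear verification variables tends to zero for every measurement. Six samples of one generic scalar variable keep all the information at every lead. With two generic exact measurements and the stationary prior, the information decays exponentially for three verification variables and is always infinite for four.

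\subsection{Partial Survival at the Threshold}

Consider a hyperbolic automorphism of the two-torus, smoothly embedded in $\R^4$, with the uniform measure as prior. Then $D=2$. Verify one smooth variable of class N at two times, so that $m=D$.

At each point that is not periodic, the Jacobian of $H$ is almost surely nonzero. By Fubini's theorem it is almost surely nonzero almost everywhere. Thus, for $\lambda$-a.e.\ $v$, the measure $\mu_v$ sits on the finitely many preimages of $v$, with weights proportional to $|\det DH|^{-1}$. A smooth map from the torus to the plane has degree zero modulo two, so there are at least two preimages. Hence $p_0=0$ and $p_1<1$.

Let $P_x$ be the law of $\Z$ given $X_0=x$, and put $\bar P=\int P_x\,\mu(dx)$. The limit in Theorem~\ref{thm:list} is the mean relative entropy of $\sum_ip_i(v)P_{\xi_i}$ with respect to $\bar P$. If $\I(X_0;\Z)>0$, this mixture is not constant, so the limit is positive. By strict convexity of relative entropy, the limit is smaller than $\I(X_0;\Z)$. Thus neither inequality in Theorem~\ref{thm:threshold}(a) and (b) can be extended to include $m=D$.

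\section{Conclusions}

For weakly mixing deterministic dynamics, the long-lead value of a measurement is governed by the number of generic exact verification values relative to the dimension of the climate. Below that dimension, the optimal value of the planning problem vanishes along a set of leads of density one. Above it, the objective equals $\I(X_0;\Z)$, so the optimal plan depends on neither the verification variables nor the lead. At the threshold, for class N, the limit is the information in a candidate list.

These results do not cover process noise, priors that are singular with respect to $\mu$, or a verification map specified in advance. The loss below the threshold holds uniformly in the verification precision, by data processing. The identity above the threshold concerns exact values, and the precision needed to approach it at a given lead is not determined here.

\appendix
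\section{Proof of Theorem~\ref{thm:threshold}(c) and Theorem~\ref{thm:rate}}\label{app}

Give $M_Z$ and $M_V$ independent standard normal entries. It suffices to prove each almost sure claim on the event $\|M_Z\|+\|M_V\|\le B$, for arbitrary $B$. Let $\E_B$ denote expectation restricted to this event. On it, $G$ and $H$ have uniformly bounded Lipschitz norms.

Put $\ell=k+m$ and $\Gamma=(G,H\circ\varphi_T):\X\to\R^\ell$. The $i$th component of $\Gamma$ reads the state at some time $\tau_i$, which may depend on $T$. In any dimension, let $\phi_r$ be the product density formed from $\phi$ and scaled by $r$. Write $\|\cdot\|_1$ for the total variation norm.

\begin{lem}\label{lem:smooth}
Let $\ell<s<\ell+2$, $0<r\le1$ and $R>0$, and let $w$ be a fixed Borel function with $|w|\le1$. Then
\[
\|\Gamma_*(w\mu)-\Gamma_*(w\mu)*\phi_r\|_1\le2\ell\,\mu\{U_s>R\}+\zeta,\qquad \E_B\,\zeta\le K(Rr^{s-\ell})^{1/2},
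\]
where $\zeta\ge0$ and $K$ does not depend on $T$, $r$, $R$ or $w$.
\end{lem}

\begin{proof}
Let $A=\{x:U_s(\varphi_{\tau_i}x)\le R\text{ for all }i\}$. By invariance, $\mu(A^c)\le\ell\,\mu\{U_s>R\}$, which accounts for the first term. Put $Q=\Gamma_*(w1_A\mu)$ and $\zeta=\|Q-Q*\phi_r\|_1$.

Let $\sigma_i=|\varphi_{\tau_i}x-\varphi_{\tau_i}y|$. The characteristic function of $\Gamma(x)-\Gamma(y)$ at $\omega\in\R^\ell$ has modulus
\[
\exp\Big(-\frac12\sum_i\omega_i^2\sigma_i^2\Big)\le\exp\Big(-\frac12|\omega|^2\min_i\sigma_i^2\Big)\le K|\omega|^{-s}\sum_i\sigma_i^{-s}.
\]
For $x\in A$, invariance gives $\int\sigma_i^{-s}\mu(dy)=U_s(\varphi_{\tau_i}x)\le R$. This is why the estimate is uniform in $T$. Hence $\E|\hat Q(\omega)|^2\le KR|\omega|^{-s}$. By Plancherel's theorem,
\[
\E\|Q-Q*\phi_r\|_{L^2}^2\le KR\int_{\R^\ell}\min(1,r^2|\omega|^2)\,|\omega|^{-s}\,d\omega\le KRr^{s-\ell}.
\]
On the restricted event all supports lie in a fixed ball, so the Cauchy--Schwarz inequality finishes the proof.
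\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Take $k=0$ and $m<s<\min(D,m+2)$. Let $\psi$ be Lipschitz, with $|\psi|\le1$ and mean zero. Then $\int|\Pi_T\psi|\,d\lambda=\|\Gamma_*(\psi\mu)\|_1$. By \eqref{eq:mix},
\[
\|\Gamma_*(\psi\mu)*\phi_r\|_1\le Kr^{-m-1}e^{-\kappa T}.
\]
Choose $r=e^{-\kappa T/(2m+2)}$. For fixed $R$, the bounds on $\E_B\zeta$ in Lemma~\ref{lem:smooth} are summable over integers $T$. So, almost surely,
\[
\limsup_{T\in\mathbb N}\int|\Pi_T\psi|\,d\lambda\le2m\,\mu\{U_s>R\}.
\]
By \eqref{eq:pot}, the right side tends to zero as $R\to\infty$.

The maps $\psi\mapsto\Pi_T\psi$ are contractions from $L^1(\mu)$ to $L^1(\lambda)$. Convergence therefore extends from a countable family with dense span to all $\psi$ of mean zero, and it is uniform on compact sets. Since $\Pi_{T+t}\psi=\Pi_T(\psi\circ\varphi_{-t})$ and $\{\psi\circ\varphi_{-t}:0\le t\le1\}$ is compact in $L^1(\mu)$, it holds along real $T$. Thus $\Pi_T\to\mu$ in probability, and Lemma~\ref{lem:info} applies.
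\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Since $\X$ is bounded, we may decrease $s$ in \eqref{eq:mom} so that $\ell<s<\ell+2$. Take $R=r^{-(s-\ell)/2}$ in Lemma~\ref{lem:smooth} and use Markov's inequality. For some $\beta\in(0,1)$ this gives
\begin{equation}
\E_B\|\Gamma_*(w\mu)-\Gamma_*(w\mu)*\phi_r\|_1\le Kr^\beta\sup|w|. \label{eq:holder}
\end{equation}

Let $0<r\le\delta\le1$, and put $Y=(G(X_0),X_0+\delta W)$ and $Y'=(\V_T,X_T+\delta W')$. Add independent noise with density $\phi_r$ to the $\ell$ exact coordinates. Let $f_r$ be the resulting joint density, $\tilde f_r$ the product of its two marginals, and $\I_r$ the resulting mutual information. These densities are supported in a fixed ball and bounded by $Kr^{-\gamma}$, where $\gamma=\ell+2n+2$.

We need three estimates. First, $f_r(y,y')=\int a_y\,(b_{y'}\circ\varphi_T)\,d\mu$, where $a_y$ and $b_{y'}$ are the conditional densities of the two sides given the state. They satisfy $\|a_y\|_\Lip\|b_{y'}\|_\Lip\le Kr^{-\gamma}$. So \eqref{eq:mix} gives
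\[
\|f_r-\tilde f_r\|_1\le Kr^{-\gamma}e^{-\kappa T}.
\]
Second, apply \eqref{eq:holder} at scales $r$ and $r/2$ with $w(x)=\phi_\delta(u-x)\phi_\delta(u'-\varphi_Tx)$, and integrate over the bounded range of $(u,u')$. This gives
\[
\E_B\|f_r-f_{r/2}\|_1\le K\delta^{-2n}r^\beta.
\]
The same bound holds for $\tilde f_r-\tilde f_{r/2}$.

Third, $t\log t$ is $\frac12$-H\"older on $[0,1]$ and has Lipschitz constant $1+\log t_0$ on $[1,t_0]$. So any two of the densities at scales $r$ and $r/2$ have differential entropies that differ by at most $K\log(2/r)$ times the square root of their $L^1$ distance.

Now $\I_r$ is the entropy of $\tilde f_r$ minus that of $f_r$. Mutual information is lower semicontinuous under convergence in law, so $\I(Y;Y')\le\I_r+\sum_{j\ge0}|\I_{2^{-j-1}r}-\I_{2^{-j}r}|$. The three estimates and Jensen's inequality yield
\[
\E_B\,\I(Y;Y')\le K\log(2/r)\big(r^{-\gamma/2}e^{-\kappa T/2}+\delta^{-n}r^{\beta/2}\big).
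\]
Choose $r=e^{-\kappa T/(2\gamma)}$ and $\delta=r^{\beta/(4n)}$, which defines $c_1$. The right side is then at most $Ke^{-2c_2T}$ for some $c_2>0$ independent of $B$. Hence $\sum_Te^{c_2T}\I(Y;Y')$ is finite almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $0<\alpha<\min(m,D)$. The Gaussian vector $H(x)-H(y)$ has covariance at least a constant times $|x-y|^2I$. Hence $\E|H(x)-H(y)|^{-\alpha}\le K|x-y|^{-\alpha}$. By \eqref{eq:pot}, almost surely $\int|v-v'|^{-\alpha}\lambda(dv')<\infty$ for $\lambda$-a.e.\ $v$. So $H_*\mu$ has lower local dimension at least $\min(m,D)$ almost everywhere. Likewise, $G_*\mu$ has lower local dimension at least $\min(k,D)$.

The product of these marginals does not depend on $T$. Its lower local dimension is at least $\min(k,D)+\min(m,D)>D$, so it gives no mass to sets of Hausdorff dimension at most $D$. The joint law $\Gamma_*\mu$ is carried by such a set, because $\Gamma$ is Lipschitz. The joint law is therefore singular with respect to the product of its marginals, and the mutual information is infinite.
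\end{proof}

\end{document}
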